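# Simultaneous Selection by Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Vohra showed that steepest ascent solves their simultaneous selection problem when the non-decreasing submodular function that constrains the weights depends only on the number of objects. We give a short, self-contained proof of this theorem. Lowering all utilities by the same amount does not affect the order in which objects are picked, and an object of zero utility does not interact with the others. An induction on the number of objects therefore reduces the theorem to inserting one number into a sorted list.

The proof allows arbitrary ties. Under the same assumption on the submodular function, it also covers a convex cost of the number of objects and an upper bound on that number.

## 1 Introduction

Olszewski and Vohra (2014) study an agent who acquires a set of costly objects and then collects a weighted sum of their utilities. The weights are hers to choose, but the total weight of each set $S$ is capped by a non-decreasing submodular function $f(S)$. This *simultaneous selection problem* (SSP) extends the college application problem of Chade and Smith (2006). Olszewski and Vohra's main theorem says that if $f(S)$ depends only on $|S|$, an optimal set is found by *steepest ascent*, which keeps adding the most profitable object until every addition would bring a loss.[1]

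Their proof turns an optimal set into one picked by the algorithm through a sequence of exchanges. Each exchange is justified by a second induction, which has two cases and compares expansions in the second differences of $f$ term by term.

The theorem can also be deduced from the theory of gross substitutes. The utility of a set is the value of an optimal assignment of its objects to ranks, as Agnetis et al. (2025, Section 3.2) observe for geometric weights. It is also a laminar concave function (see Murota (2016)). Functions of either kind satisfy gross substitutes, and for such functions steepest ascent is optimal (Dress and Terhalle (1995); Paes Leme (2017, Theorem 3.2)). This deduction is quick to state, but it leaves the work to two general theorems.

In this paper we prove the theorem directly, with no exchanges. We lower all utilities until one of them is zero. The object concerned then contributes a constant, minus its cost, to any set that contains it. All the algorithm does with this object is to insert that constant, at its sorted position, into the list of gains of the other objects.

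The ingredients are familiar from other settings. Subtracting a common amount until some weight vanishes, and then recursing, is the pattern of the local-ratio method (Bar-Yehuda and Even (1985)). Merging sorted lists of marginal gains underlies marginal analysis for separable concave objectives (Fox (1966)), and is a folklore device in dynamic programming. Our contribution is to observe that these two steps are all that the theorem requires.

[1] We follow the manuscript of June 3, 2014. Agnetis et al. (2025) quote the theorem with the further hypothesis that $f$ is downward recursive. That hypothesis is not needed here.

## 2 Simultaneous selection problem

Let $N$ be a set of $n$ objects, with utilities $w_i\ge 0$ and costs $c_i\ge 0$. Let $f$ be a nonnegative, non-decreasing, submodular function on the subsets of $N$. For $T\subseteq N$, put

$$g(T)=\max\Big\{\sum_{i\in T}w_ix_i \;:\; x\ge 0,\ \ \sum_{i\in S}x_i\le f(S)\ \ \forall S\subseteq T\Big\},$$

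$$H(T)=g(T)-\sum_{i\in T}c_i .$$

The (SSP) asks for a set $T\subseteq N$ that maximizes $H(T)$. Note that $H(\varnothing)=0$.

### 2.1 Constraints that depend only on the number of objects

Suppose from now on that $f(S)$ depends only on $|S|$, and denote it by $f(|S|)$. We may set $f(0)=0$, since this changes only a vacuous constraint and preserves the assumptions on $f$. By submodularity and monotonicity, the increments $a_t=f(t)-f(t-1)$ satisfy

$$a_1\ge a_2\ge\dots\ge a_n\ge 0 .$$

If the objects in $T$ have utilities $w_{(1)}\ge\dots\ge w_{(k)}$, then

$$g(T)=a_1w_{(1)}+\dots+a_kw_{(k)}. \tag{1}$$

This is a special case of Edmonds' (1970) formula, and can be checked directly. The weights $x_{(t)}=a_t$ are feasible, because any $s$ of them sum to at most $a_1+\dots+a_s=f(s)$. With $w_{(k+1)}=0$, every feasible $x$ satisfies

$$\sum_{t=1}^k w_{(t)}x_{(t)}=\sum_{t=1}^k\big(w_{(t)}-w_{(t+1)}\big)\big(x_{(1)}+\dots+x_{(t)}\big)\le\sum_{t=1}^k\big(w_{(t)}-w_{(t+1)}\big)f(t),$$

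and those weights give equality.

We will use only two consequences of (1), both immediate.

**(A)** Lowering all utilities by $\lambda$, where $0\le\lambda\le\min_i w_i$, lowers $H(T)$ by $\lambda(a_1+\dots+a_{|T|})$.

**(B)** If $w_z=0$, then $H(T\cup\{z\})=H(T)-c_z$ for every $T$ that does not contain $z$.

## 3 Optimality of steepest ascent

The *gain* from adding an object $i\notin T$ to a set $T$ is $H(T\cup\{i\})-H(T)$. Steepest ascent starts from the empty set and repeatedly adds an object with the largest gain, breaking ties arbitrarily. It stops when that gain is negative or no object is left.

**Theorem** (Olszewski and Vohra) *Suppose that $f(S)$ depends only on $|S|$. Then every set returned by steepest ascent is optimal for the (SSP).*

A small example shows the idea. Take the weights $a=(\tfrac12,\tfrac14,\tfrac18)$, the utilities $w=(40,24,8)$ and the costs $c=(14,4,1)$. If we ignore the stopping rule, the algorithm picks objects $2,3,1$, with gains $8,1,-1$.

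Now lower all utilities by $8$. The order stays the same, and the gains fall by $4,2,1$ to become $4,-1,-2$. Object $3$ now has zero utility, so its gain is $-1$ whenever it is picked. The other two gains, $4$ and $-2$, are those of the lowered problem without object $3$.

Read backwards, this builds the original list of gains from that of a smaller problem. We insert $-1$ at its sorted position and then add the decreasing sequence $4,2,1$. Both operations keep the list sorted.

**Proof.** Call an ordering $i_1,\dots,i_n$ of $N$ a *run* if steepest ascent, with the stopping rule ignored, can pick the objects in this order. Let $d_t$ be the gain at step $t$. We will show that every run satisfies

$$d_1\ge d_2\ge\dots\ge d_n, \tag{2}$$

$$H(S)\le d_1+\dots+d_{|S|}\qquad\forall S\subseteq N. \tag{3}$$

This suffices. The algorithm follows some run and stops before its first negative gain, if there is one. By (2), the value it obtains is the sum of all the nonnegative $d_t$. By (3), no set is worth more.

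We prove (2) and (3) by induction on $n$, the case $n=0$ being trivial. Let $z$ be an object with the lowest utility.

*Step 1: We may assume that $w_z=0$.*

Lower all utilities by $\lambda=w_z$. By (A), the gain of every candidate at step $t$ falls by the same amount $\lambda a_t$. So our ordering is still a run, now with gains $d_t-\lambda a_t$. If these are non-increasing, then so are the $d_t$, because the $\lambda a_t$ are non-increasing. Also, by (A), the two sides of (3) fall by the same amount. It is therefore enough to prove (2) and (3) for the lowered utilities.

*Step 2: Removing $z$.*

Let $w_z=0$, and say that $z=i_p$. By (B), the gain of $z$ is always $-c_z=d_p$, and the presence of $z$ does not affect the gain of any other object. Hence deleting $z$ from our ordering leaves a run for $N\setminus\{z\}$, with gains

$$d_1,\dots,d_{p-1},d_{p+1},\dots,d_n. \tag{4}$$

This list is non-increasing by induction. If $p>1$, then $d_{p-1}\ge d_p$, because $i_{p-1}$ was picked when $z$ was available with gain $d_p$. If $p<n$, then $d_p\ge d_{p+1}$, because $z$ was picked when $i_{p+1}$ was available with gain $d_{p+1}$. This proves (2).

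Next, take any $S\subseteq N$. By induction, $H(S\setminus\{z\})$ is at most the sum of the first $|S\setminus\{z\}|$ terms of (4). If $z\in S$, restoring it adds $d_p$. So $H(S)$ is at most a sum of $|S|$ terms $d_t$ with distinct indices. By (2), such a sum is at most $d_1+\dots+d_{|S|}$. This proves (3). ∎

**Remark** (a) Suppose that a set $T$ incurs a cost $C(|T|)$, in addition to or in place of the costs $c_i$. Assume that $C(0)=0$ and that the increments $C(t)-C(t-1)$ are non-decreasing. Every candidate at step $t$ then loses $C(t)-C(t-1)$, so the runs are unchanged and (2) is preserved. Both sides of (3) fall by $C(|S|)$. Thus the theorem still holds. This includes the variant with supermodular costs noted by Olszewski and Vohra.

(b) Olszewski and Vohra hold the problem fixed and modify an optimal set. They assume for convenience that utilities are distinct, and they appeal to the submodularity of $g$ to justify the stopping rule. Here we modify the problem instead, and need neither. The only object whose gain has to be computed is one with zero utility, and the stopping rule is justified by (2), which comes from the same induction.

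(c) By (3), the first $k$ objects of a run form an optimal set of size $k$, for every $k$. Together with (2), this shows that steepest ascent, halted after at most $K$ steps, maximizes $H(S)$ subject to $|S|\le K$. Setting all costs to zero gives Olszewski and Vohra's cardinality-constrained variant.
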